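# THE COST OF REMOVING A VERIFIED FEATURE FROM AN ADDITIVE TREE ENSEMBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensitivity verification can certify that changing a protected feature never turns a confident prediction of a tree ensemble into a confident prediction of the opposite class. The other features then determine the direction of every confident prediction, although the model still reads the protected one.

We ask what it costs to replace such a model by an ensemble that never reads the protected feature and keeps all its confident predictions. The answer depends sharply on how many groups the feature distinguishes. For a model with $S$ leaves, the worst-case size of the replacement is $O(S)$ for two groups, $2^{\tilde\Theta(\sqrt S)}$ for three, and $2^{\tilde\Theta(S)}$ for four or more. The lower bounds are unconditional and hold for models of depth 2. We also characterize the worst-case depth exactly when only predictions above a higher confidence level must be kept. The main tool is a pseudo-Boolean encoding that enforces insensitivity on every input while hiding the reason from shallow trees.

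## 1 INTRODUCTION

Additive tree ensembles are used in decisions, such as lending, where some features should not determine the outcome. Ahmad et al. (2025) formalize this requirement as $(p,F)$-sensitivity. A model fails their test if two inputs that differ only on $F$ receive probabilities at least $\frac12+p$ and at most $\frac12-p$. They prove the test NP-complete and solve it with pseudo-Boolean constraints. A similar query appears in Devos et al. (2020). Later work extends the hardness to stumps (Varshney et al., 2026) and counts sensitive regions (Naik et al., 2026).

This paper concerns the models that pass. It is tempting to conclude that such a model does not need $F$. One would then deploy an ensemble that never asks for $F$, and keep using the same tools for inference, explanation and verification. We call this *blinding* the model, and we know of no earlier study of its cost. Three questions arise. Does a small blind ensemble always exist? Does it help to verify a stricter property than the one to be preserved? And when does the usual remedy of averaging over the protected feature (Pope & Sydnor, 2011) suffice?

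Let $k$ be the number of groups that the guards on $F$ distinguish. Let $\rho\ge1$ be the ratio, in log-odds, of the confidence level to be preserved to the level that was verified. Our contributions are as follows.

1. For $\rho=1$, we prove the size trichotomy stated in the abstract (Theorem 4).
2. For all $k$ and $\rho$, we show that the worst-case factor by which blinding increases depth is exactly the degree $D(k,\rho)$ of a separation problem in $\mathbb R^k$ (Theorem 3).
3. We show that $D=1$ exactly when $k\le\rho+1$, in which case averaging works. For $\rho=1+\varepsilon$, the factor is $\Theta(\sqrt{\log(1/\varepsilon)})$ when $k=3$ and $\Theta(\log(1/\varepsilon))$ for each fixed $k\ge4$. For fixed $\rho>1$, it is $(1+o(1))\ln k/\operatorname{arccosh}\rho$ (Theorem 1).

These results are about representation as an additive ensemble. Outside that class, one can run the model once per group and add the largest score to the smallest.

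**Other related work.** Emine et al. (2024) prune ensembles without changing their predictions, and Komusiewicz et al. (2023) bound the cost of replacing an ensemble by one tree. Technically, the closest results are Sherstov's (2013a;b) lower bounds for sign-representing an intersection of two halfspaces. They do not settle our question, because combining independent hard halfspaces gives a model that is sensitive on some inputs. Our model must pass the test everywhere, and whatever enforces this must not help the blind ensemble.

Our encoding achieves this by combining a moment-matching theorem of Sherstov (2013b) with Chinese-remainder secret sharing (Asmuth & Bloom, 1983), in the spirit of private circuits (Ishai et al., 2003). The upper bounds use rational functions as in Newman (1964) and Beigel et al. (1995), and Chebyshev sums as in Klivans & Servedio (2008). Qualitative parity obstructions to polynomial separation are known in real algebraic geometry (Acquistapace et al., 1999). The passage from depth to size adapts Krause & Pudlák (1997).

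## 2 PRELIMINARIES

**Ensembles.** A decision tree has guards $x_f<v$ at its internal nodes and real values at its leaves. An ensemble $c$ is a sum of trees, and it predicts the probability $1/(1+e^{-c(x)})$. Its *size* is its total number of leaves. Its *depth* is the largest number of guards on a root-to-leaf path. On Boolean inputs, an ensemble of depth $r$ is a polynomial of degree at most $r$.

**Groups.** Fix a set $F$ of protected features, and let $z$ denote the remaining features. Two assignments to $F$ belong to the same *group* if they agree on every guard of $c$ on $F$. With $k$ groups, the *score vector* at $z$ is
$$y(z)=(c(z,1),\dots,c(z,k)).$$
The *free depth* of $c$ is its depth when guards on $F$ are not counted.

**Insensitivity.** For $0<p<\frac12$, put $\delta(p)=\ln\frac{1/2+p}{1/2-p}$. The ensemble is *$(p,F)$-insensitive* if no $z$ has both $\max y(z)\ge\delta(p)$ and $\min y(z)\le-\delta(p)$.

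**Conventions.** Degree means total degree, and $\log$ is to base 2. The notation $\tilde\Theta$ hides polylogarithmic factors.

## 3 THE BLINDING PROBLEM: MODELING AND DEGREE BOUNDS

**Definition 3.1.** Let $c$ be $(p,F)$-insensitive and let $p\le q<\frac12$. A *$q$-blinding* of $c$ is an ensemble $g$ with no guard on $F$ such that, for all $z$ and all groups $a$,
$$c(z,a)\ge\delta(q)\ \Rightarrow\ g(z)>0,\qquad c(z,a)\le-\delta(q)\ \Rightarrow\ g(z)<0.$$

Insensitivity makes these requirements consistent. Hence a single tree that tests every unprotected guard gives a blinding of size at most $2^S$, where $S$ is the size of $c$.

Averaging is cheaper, but it can fail. For $p=0.15$ we have $\delta(p)\approx0.62$. The score vector $(0.7,-0.5,-0.5)$ passes the test and contains a confident positive prediction, yet its mean is negative.

From now on we scale the leaves so that the verified threshold is 1. The threshold to be preserved becomes $\rho=\delta(q)/\delta(p)$.

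**Definition 3.2.** Let
$$A=\{y\in\mathbb R^k:\ \min y>-1,\ \max y\ge\rho\}.$$
Then $D(k,\rho)$ is the least degree of a nonzero polynomial that is nonnegative on $A$ and nonpositive on $-A$. It is $\infty$ if there is none. A polynomial *separates* a finite set $Y\subset A\cup-A$ if it is positive on $Y\cap A$ and negative on $Y\cap-A$.

**Lemma 1.** If $D(k,\rho)\le r$, every finite $Y\subset A\cup-A$ is separated by a polynomial of degree at most $r$. Otherwise, some finite set of rational points in $A\cup-A$ is not.

*Proof.* Let $P$ witness $D(k,\rho)\le r$. For small $\eta>0$, each point of $(1+\eta)Y$ is interior to $A$ or to $-A$, on its original side. Average $P$ over a small ball of fixed radius centered at $(1+\eta)y$. The result is a polynomial in $y$ of degree at most $r$. It separates $Y$, since $P$ cannot vanish on a ball.

Now let $D(k,\rho)>r$. Rational points are dense in $A$, so every polynomial of degree at most $r$ with unit coefficient norm has strictly the wrong sign at some rational point. This is an open condition on the polynomial. By compactness, finitely many points suffice. □

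Our hard sets rest on the familiar principle that, at most scales, one monomial dominates a polynomial. Let $\Sigma_L=\{1,2,4,\dots,2^{L-1}\}$.

**Lemma 2.** Let $r\ge1$, $\gamma\ge4$ and $L>(4\gamma+2)r$ be integers. Let $a_{ij}\ge0$, for $0\le i,j\le r$, be not all zero. Then there are $u,v\in\Sigma_L$ and a pair $(i,j)$ with
$$\sum_{(i',j')\ne(i,j)}a_{i'j'}u^{i'}v^{j'}\le10\cdot2^{-\gamma}a_{ij}u^iv^j.$$

*Proof.* Put $G(s,t)=\max_{i,j}(\log a_{ij}+is+jt)$. On any horizontal or vertical line, $G$ is convex with slopes in $\{0,\dots,r\}$, so it has at most $r$ breakpoints. At most $(2\gamma+1)r$ integer points of the line lie within distance $\gamma$ of a breakpoint. Hence some $(s,t)\in\{0,\dots,L-1\}^2$ is farther than $\gamma$ from all breakpoints on both of its lines.

Let $(i,j)$ attain the maximum there, and set $u=2^s$, $v=2^t$. Then $G(s\pm\gamma,t)=G(s,t)\pm i\gamma$ and $G(s,t\pm\gamma)=G(s,t)\pm j\gamma$. Comparing the term $(i',j')$ with $G$ at these four points gives
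$$a_{i'j'}u^{i'}v^{j'}\le2^{-\gamma\max(|i-i'|,|j-j'|)}a_{ij}u^iv^j.$$
Finally, $\sum_{m\ge1}8m2^{-\gamma m}\le10\cdot2^{-\gamma}$. □

**The hard sets.** Let $n\ge2$ be a power of two. For a given $L$, put $\tau(u)=1+2^{-L}(u+\frac12)$. Thus $\tau(u)\ge1+2^{-L}$ for $u\in\Sigma_L$, and $0<\tau(u)<1$ for $u\in-\Sigma_L$.

- For $Y_4(n)$, take $L=32n$. Its points are $(\tau(u_1),\tau(u_2),-\tau(v_1),-\tau(v_2))$, where $u,v\in(\pm\Sigma_L)^2$ and exactly one of the pairs $u,v$ has a positive entry.
- For $Y_3(n)$, take $L=64n^2$ and $I_h=\{3h+i/n:0\le i<n\}$. Its points are $(\tau(u),-\tau(v),w)$, where $u,v\in\pm\Sigma_L$ and $w$ follow one of the six patterns below.

| Range of $w$ | Signs of $(u,v)$ | Side |
|---|---|---|
| $I_1$ | $(+,-)$ or $(-,-)$ | $A$ |
| $I_0$ | $(+,-)$ | $A$ |
| $I_0$ | $(-,+)$ | $-A$ |
| $I_{-1}$ | $(-,+)$ or $(-,-)$ | $-A$ |

Each set lies in $A\cup-A$ whenever $1\le\rho\le1+2^{-L}$.

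**Lemma 3.** Neither $Y_3(n)$ nor $Y_4(n)$ is separated by a polynomial of degree at most $r=n-1$.

*Proof.* Since $\tau$ is affine, we may work with polynomials in $u,v,w$.

*Four groups.* Let $Z_0=(-\Sigma_L)^2$ and $Z_1=(\pm\Sigma_L)^2\setminus Z_0$. Suppose a polynomial of degree at most $r$ were negative on $Z_0$ and positive on $Z_1$. By Lemma 2 with $\gamma=4$, one monomial would determine its signs at four points $(\pm u_1,\pm u_2)$. A monomial is negative at an even number of these points, but exactly one of them lies in $Z_0$.

So there is no such polynomial. The separating hyperplane theorem then gives distributions $\nu_0$ on $Z_0$ and $\nu_1$ on $Z_1$ with equal moments up to degree $r$. A separator of $Y_4(n)$ would have positive mean under $\nu_1\times\nu_0$ and negative mean under $\nu_0\times\nu_1$. These two means are equal.

*Three groups.* Suppose $P=\sum u^iv^jP_{ij}(w)$ separates $Y_3(n)$, and put $a_{ij}=\max_{[-3,4]}|P_{ij}|$. Lagrange interpolation on the $r+1$ points of any $I_h$ gives
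$$a_{ij}\le\frac{(14n)^r}{r!}\max_{I_h}|P_{ij}|\le2^{7r}\max_{I_h}|P_{ij}|.$$
Apply Lemma 2 with $\gamma=7r+4$, which is allowed because $(4\gamma+2)r\le46r^2<L$. It returns $u,v$ and $(i,j)$. For each $h$, choose $w_h\in I_h$ maximizing $|P_{ij}|$. The term $(i,j)$ then determines the sign of $P$ at all four points $(\pm u,\pm v,w_h)$.

The first row of the table forces $i$ to be even, and the last row forces $j$ to be even. The middle rows force $i+j$ to be odd, a contradiction. □

**Theorem 1.** The separation degree satisfies the following.

1. $D(k,\rho)=1$ if and only if $k\le\rho+1$.
2. $D(3,1+\varepsilon)=\Theta(\sqrt{\log(1/\varepsilon)})$ for $0<\varepsilon\le\frac12$.
3. For each fixed $k\ge4$, $D(k,1+\varepsilon)=\Theta(\log(1/\varepsilon))$ for $0<\varepsilon\le\frac12$.
4. For each fixed $\rho>1$, $D(k,\rho)=(1+o(1))\ln k/\operatorname{arccosh}\rho$ as $k\to\infty$.

In particular, $D(k,1)=\infty$ for $k\ge3$.

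*Proof.* For the lower bounds in parts 2 and 3, we may assume $\varepsilon$ is small, since $D\ge1$. Take the largest $n$ whose $L$ satisfies $2^{-L}\ge\varepsilon$, padding $Y_4(n)$ with zero coordinates if $k>4$. Lemmas 1 and 3 give $D\ge n$. The last assertion follows because $D$ is nonincreasing in $\rho$. Appendix A proves the matching upper bounds, as well as parts 1 and 4. □

## 4 ENCODING SCORE SETS IN INSENSITIVE ENSEMBLES

We now need an ensemble that attains every score vector in a hard set $Y$ and never attains a sensitive one. It will not do to let a few features index the points of $Y$, because a blind ensemble could read the index. We therefore compute the point from a secret index, using constraints that check the computation without exposing it.

A *circuit* has Boolean inputs and gates of the form
$$w''=\kappa_1ww'+\kappa_2w+\kappa_3w'+\kappa_4,$$
with integer constants. Suppose it has $s$ wires, inputs included, and that its $k$ outputs range over exactly $Y\subset\mathbb Z^k\cap[-2^B,2^B]^k$. By multilinear interpolation, every nonempty finite $Y\subset\mathbb Z^k$ arises in this way. For each input $w$, we treat the condition $w=w\cdot w$ as one more gate. Fix a degree $r\ge1$.

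**Encoding integers.** We use the following result.

**Fact** (Sherstov, 2013b, Theorem 4.3 of the arXiv version). There is a constant $\beta\in(0,1)$ with this property. For every $N$ and $n=\lfloor\beta N\rfloor$, there are integers $0\le\omega_1,\dots,\omega_N<2^{n+1}$ and, for each $h\in\mathbb Z$, a distribution on
$$\Big\{x\in\{0,1\}^N:\ \sum_i\omega_ix_i\equiv h\pmod{2^{n+1}}\Big\},$$
such that all these distributions have the same moments up to degree $n$.

Following the same paper, introduce $N$ further bits $x'$ and consider the form $\sum\omega_ix_i-2^{n+1}\sum x'_i$. We call this a *register of capacity $n$*. It has $O(n)$ bits. For large $n$, its value always lies in $[-4^n,4^n]$.

To *load* an integer $h$ with $|h|\le2^n$, draw $x$ from the distribution for $h$. Then draw $x'$ uniformly among strings of Hamming weight $(\sum\omega_ix_i-h)/2^{n+1}$, which is an integer in $[0,N]$. Averaging a polynomial of degree $j\le n$ over $x'$ gives a polynomial of degree at most $j$ in $(x,h)$. The Fact therefore implies:

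> (R) A polynomial of degree $j\le n$ in the bits of a loaded register has an expectation that is a polynomial of degree at most $j$ in $h$.

Choose the parameters as follows, with $C$ a sufficiently large absolute constant.

- Let $n_0=B+r+C$, and let $Q$ be a prime with $2\cdot4^{n_0}<Q\le4^{n_0+1}$. Reduce all gate constants modulo $Q$.
- Let $n_1=\lceil Cn_0\log n_0\rceil$, and let $\mathcal P$ be the first $6n_1$ primes other than $Q$. They are all at most $n_1^2$.
- Let $M$ be their product. For $m\in\mathcal P$, let $E_m\in[0,M)$ be 1 modulo $m$ and 0 modulo the other primes in $\mathcal P$.

The outputs $y_1,\dots,y_k$ are registers of capacity $n_0$. Every symbol $V$, $U$ or $t$ below is a register of capacity $n_1$. Each equation has its own $U$ and $t$.

**Encoding wires.** A wire $w$ has a register $V_w$, whose residue modulo $Q$ represents the value of the wire. For each $m\in\mathcal P$, it also has an ordinary binary number $b_{w,m}$ of $\lceil\log m\rceil$ bits. We require
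$$V_w=\sum_mE_mb_{w,m}+Mt.\tag{1}$$

**Encoding gates.** For a gate reading $w$ and $w'$, take every prime $m\in\mathcal P$, every bit $\xi$ of $b_{w,m}$ and every bit $\xi'$ of $b_{w',m}$. Introduce two new bits $\zeta,\zeta'$ with
$$\xi+\xi'=2\zeta+\zeta'.\tag{2}$$
This forces $\zeta=\xi\xi'$. Hence $Z=\sum_mE_mb_{w,m}b_{w',m}$ can be written as a linear form in the bits $\zeta$. We require
$$\kappa_1Z+\kappa_2V_w+\kappa_3V_{w'}+\kappa_4-V_{w''}=QU+Mt.\tag{3}$$
We call the bits of the $b_{w,m}$ and the bits $\zeta,\zeta'$ *local*. Each local bit belongs to one prime $m$.

**Encoding outputs.** If wire $w$ is output number $a$, we require
$$V_w-y_a=QU.\tag{4}$$

All these constraints are linear equations in Boolean variables. Write $x$ for the vector of all the variables. Its length is
$$N=O\big((s+k)(B+r)\log^3(B+r+1)\big).\tag{5}$$

**Theorem 2 (Soundness and hiding).**

1. Every Boolean solution $x$ of (1)–(4) has $y(x)\in Y$.
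2. For each $y\in Y$ there is a distribution $\mu_y$ on solutions with output $y$, with the following property. For every polynomial $f$ of degree at most $r$, the map $y\mapsto\mathbb E_{\mu_y}f$ agrees on $Y$ with a polynomial of degree at most $\deg f$.

*Proof. Soundness.* Equations (1) and (2) give $Z\equiv V_wV_{w'}\pmod M$. By (3), $M$ divides
$$\kappa_1V_wV_{w'}+\kappa_2V_w+\kappa_3V_{w'}+\kappa_4-V_{w''}-QU.\tag{6}$$
This integer has absolute value at most $6\cdot2^{5n_1}<M$, so it is zero. Thus every gate holds modulo $Q$. Since $Q$ is prime, every input is 0 or 1 modulo $Q$. By (4), $y(x)$ is congruent to a point of $Y$. It equals that point, because $4^{n_0}+2^B<Q$.

*Hiding.* Let $\mathcal H$ be the set of products of at most $r$ distinct primes from $\mathcal P$, including 1. For each $H\in\mathcal H$, take $2r+1$ uniform random elements of $\{0,\dots,QH-1\}$, all independent. Let $V$ be the sum of all of them.

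**Claim.** For $H\in\mathcal H$, $0\le j\le2r$ and any integers $h,h'$,
$$\mathbb E\big[V^j\,\mathbf 1(V\equiv h\bmod H)\ \big|\ V\equiv h'\bmod Q\big]=\mathbb E[V^j]/H.$$

*Proof (of claim).* The polynomial $\mathbb E[\theta^V]$ is divisible by $(1+\theta+\dots+\theta^{QH-1})^{2r+1}$. So $\mathbb E[V^j\theta^V]=0$ at every $QH$-th root of unity $\theta\ne1$. By Fourier inversion, each residue class modulo $QH$ contributes equally to $\mathbb E[V^j]$. In particular, $V$ is uniform modulo $Q$. The claim follows because $Q$ and $H$ are coprime.

Given $y\in Y$, fix a circuit input that produces it. Define $\mu_y$ in three steps.

1. Draw the numbers $V_w$ independently from the law of $V$, each conditioned to equal its wire's value modulo $Q$.
2. Set $b_{w,m}=V_w\bmod m$, and set the other local bits by (2). Choose each $U$ so that (6) vanishes or (4) holds. Choose each $t$ so that (1) or (3) holds. All these values are integers.
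3. Load these values and the outputs $y_a$ into their registers, independently.

The values fit. Indeed, $V$ and $Q$ are at most
$$(2r+1)Q\Big(1+\sum_{m\in\mathcal P}m\Big)^r=2^{O(n_0\log n_1)}\le2^{n_1/4}.$$
It follows that $|U|\le5\cdot2^{n_1/2}$ and $|t|\le Q(1+\sum m^2)$, and both bounds are below $2^{n_1}$.

It suffices to consider a monomial $f$ of degree $j\le r$. Condition on the $V_w$. By (R), the expectation of $f$ is a fixed polynomial of degree at most $j$ in the local bits and the register values. By step 2, each register value is a fixed linear combination of local bits, coordinates of $y$, and monomials of degree at most 2 in the $V_w$. The conditional expectation is therefore a fixed linear combination of products of three factors:

- a monomial of degree at most $j$ in $y$;
- a monomial of degree at most $2r$ in the $V_w$;
- a product of at most $r$ local bits.

The third factor is a function of the residues $V_w\bmod H$ for a single $H\in\mathcal H$. Expand it into indicators of these residues. By independence and the claim, the product of the last two factors has an expectation that does not depend on the wire values. What remains is a fixed polynomial of degree at most $j$ in $y$. □

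**From constraints to trees.** Let $Y\subset A\cup-A$ be finite and rational, and choose $K>0$ with $KY\subset\mathbb Z^k$. Apply the encoding to $KY$. A generic linear combination of (1)–(4) gives an affine form $\ell$ whose Boolean zeros are exactly the solutions. For a large constant $\Lambda$, put
$$c(x,a)=y_a(x)/K+\Lambda\,\ell(x),\qquad a\in\{1,\dots,k\}.\tag{7}$$

At a solution, the score vector lies in $Y$. At any other Boolean point, the scores are either all above 1 or all below $-1$. So $c$ is insensitive to $a$ on every input.

Write $y_a=y_1+\sum_{j<k}\mathbf 1(a\ge j+\frac12)(y_{j+1}-y_j)$. This exhibits $c$ as a sum of $O(kN)$ trees, each with at most one guard on $a$ and one guard $x_i<\frac12$. These guards also extend $c$, and its insensitivity, to real inputs.

## 5 THE DEPTH AND SIZE OF BLIND ENSEMBLES

**Theorem 3.** Let $d\ge1$, $k\ge2$ and $D=D(k,\delta(q)/\delta(p))$. Suppose $D$ is finite.

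1. Every $(p,F)$-insensitive ensemble with $k$ groups, size $S$ and free depth at most $d$ has a $q$-blinding with at most $(S+1)^D$ trees, each of depth at most $dD$.
2. Some such ensemble, with $|F|=1$ and depth at most $d+1$, has no $q$-blinding of depth less than $dD$.

If $D=\infty$, the depth needed for these ensembles is unbounded.

*Proof.* For part 1, Lemma 1 gives a polynomial $P$ of degree at most $D$ that separates the finitely many score vectors in $A\cup-A$. By insensitivity, $P(y(z))$ has the signs required of a blinding.

For each leaf, take the indicator that $z$ satisfies the unprotected conditions on its path. Every $y_a(z)$ is a linear combination of these $S$ indicators. Expanding $P(y(z))$ gives at most $(S+1)^D$ weighted conjunctions of at most $dD$ conditions. Each of them is a tree.

For part 2 and the last assertion, fix an integer $0\le r<D$. By Lemma 1, some finite rational $Y$ has no separator of degree at most $r$. Build (7) for $Y$, with degree parameter $\max(r,1)$. Replace each bit $x_i$ by the parity of $d$ fresh Boolean features. The result is insensitive and has free depth $d$.

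Suppose it has a blinding $g$ of depth less than $d(r+1)$. Average $g$ over all assignments with given parities $x$. A Fourier character survives only if it contains all or none of each block, so the average has degree at most $r$ in $x$. Averaging further over the distributions of Theorem 2 gives a separator of $Y$ of degree at most $r$, a contradiction. □

We now turn to size when every confident prediction must be kept. Fix $p\in(0,\frac12)$. Let $\mathrm{Bl}_k(S)$ be the worst-case size of a smallest $p$-blinding, over all $(p,F)$-insensitive ensembles with at most $k$ groups and at most $S$ leaves.

**Theorem 4.** For large $S$,
$$\mathrm{Bl}_2(S)\le2S,$$
$$2^{\Omega(\sqrt S/\log^2S)}\le\mathrm{Bl}_3(S)\le2^{O(\sqrt S\log^{3/2}S)},$$
$$2^{\Omega(S/\log^4S)}\le\mathrm{Bl}_k(S)\le2^S\qquad(k\ge4).$$
The lower bounds hold for ensembles of depth 2 with $|F|=1$, against blindings of any depth and with any leaf values.

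*Proof. Upper bounds.* For two groups, take $c(z,1)+c(z,2)$. The bound $2^S$ was noted after Definition 3.1.

For three groups, we first create slack by changing the leaf values. Regard them as unknowns that define an ensemble $c'$ on the same trees. Maximize $\varepsilon\le1$ subject to:

- $c'\ge1+\varepsilon$ wherever $c\ge1$;
- $c'\le-1-\varepsilon$ wherever $c\le-1$;
- $|c'|\le1-\varepsilon$ wherever $|c|<1$.

This linear program has $S+1$ variables and finitely many distinct constraints, with all data in $\{0,\pm1\}$. Scaling $c$ up slightly shows that its optimum is positive. By Cramer's rule, the optimum is at least $1/(S+1)!$.

The ensemble $c'$ is insensitive, and blinding it with $\rho=1+1/(S+1)!$ keeps all confident predictions of $c$. Theorem 1 gives $D=O(\sqrt{S\log S})$. Theorem 3 then gives size at most $(SD+1)(S+1)^D$.

*Lower bounds.* Let $Y$ be $Y_3(n)$ or $Y_4(n)$. Take $K=2^{L+1}$, $B=L+3$ and $r=n-1$. The set $KY$ is the range of a circuit with $O(\log n)$ wires:

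- an element of $\Sigma_L$ is $\prod_{0\le i<\log L}\big(1+(2^{2^i}-1)e_i\big)$, for input bits $e_i$;
- a position within $I_h$ takes $\log n$ bits;
- three more bits select one of the six allowed patterns, for either set.

By (5), the encoding has $N=O(n^2\log^4n)$ bits for three groups and $N=O(n\log^4n)$ bits for four.

In (7), replace each $x_i$ by $\tilde x_i=x_{i1}+x_{i2}+x_{i3}-1$, using three fresh Boolean features. Add the penalty $\Lambda'\sum_i\tilde x_i(\tilde x_i-1)$. It vanishes when every $\tilde x_i$ is 0 or 1, and it is at least $2\Lambda'$ otherwise. For large $\Lambda'$, the ensemble is therefore still insensitive. It has depth 2 and size $O(N)$.

Suppose it has a $p$-blinding $g$ with fewer than $(3/2)^n$ leaves. Independently in each triple, assign the roles "0", "1" and "free" to the three features uniformly at random. Then $\tilde x_i$ equals the free feature, and the ensemble restricts to (7).

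On Boolean inputs, each leaf of $g$ is a conjunction of literals. Each literal is falsified with probability $1/3$. So a conjunction that mentions at least $n$ triples survives with probability at most $(2/3)^n$, and some restriction eliminates all such conjunctions. Under that restriction, $g$ has degree at most $n-1$. Theorem 2 turns it into a separator of $Y$ of degree at most $n-1$, contradicting Lemma 3.

Taking the largest $n$ for which the ensemble has at most $S$ leaves gives both lower bounds. □

Depth 2 is the least possible in this theorem. An ensemble of stumps has the form $u(z)+v(a)$, and $u(z)+\frac12(\max v+\min v)$ blinds it for any number of groups.

The verifier of Ahmad et al. (2025) rounds leaf values to a precision $1/\alpha$. A model whose leaves already lie on that grid has slack for free.

**Corollary 1.** Fix $p$ and $k$. Let $c$ be $(p,F)$-insensitive with $k$ groups and free depth $d$. Suppose its unscaled leaf values are multiples of $1/\alpha$, where $\alpha\ge2$. Then $c$ has a $p$-blinding of depth $O(d\sqrt{\log\alpha})$ if $k=3$, and of depth $O(d\log\alpha)$ if $k\ge4$.

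*Proof.* Let $\Delta$ be the least multiple of $1/\alpha$ that is at least $\delta(p)$. The thresholds $\delta(p)$, $\Delta$ and $\Delta-\frac1{2\alpha}$ define the same confident predictions. Apply Theorems 1 and 3 with
$$\rho=\frac{\Delta}{\Delta-1/(2\alpha)}\ge1+\frac1{2\alpha\delta(p)+2}.\qquad\square$$

## 6 CONCLUSION

Passing a sensitivity test makes a binary feature cheap to remove. For a feature with three values the smallest blind ensemble can have size $2^{\tilde\Theta(\sqrt S)}$, and with four values essentially nothing beats tabulating the model. Verifying a stricter property helps: for fixed $k$ and fixed $\rho>1$, the size is polynomial. For example, take three groups verified at $p=0.15$. Averaging then keeps every prediction of confidence at least $0.776$, while for any target confidence from $0.65$ to $0.775$ some models need twice their free depth.

Two limitations remain. The exponents in Theorem 4 are tight only up to logarithmic factors. The hard ensembles are also constructed rather than trained, and they use very large leaf values. It would be interesting to determine the cost of blinding when all scores are bounded.

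## A REMAINING PROOFS FOR THEOREM 1

The separating functions constructed below are odd, so it suffices to check their signs on $A$.

### A.1 The upper bound for three groups

Let $n=\lceil\sqrt{\ln(12/\varepsilon)}\rceil$ and $\theta_j=6e^{-nj}$, so that $\theta_n\le\varepsilon/2$. Define
$$\phi(u)=2e^n\sum_{j=0}^{n-1}\frac{\theta_ju}{\theta_j^2+u^2}.$$
This function is odd, and $|\phi|\le ne^n\le e^{2n}$ on $\mathbb R$. On $[\theta_{j+1},\theta_j]$, the $j$th summand is at least $e^{-n}/2$. Hence $\phi\ge1$ on $[\varepsilon/2,6]$.

Put $m=128n+1$. Given $y\in[-4,4]^3$, toss $m$ coins of bias $(4+y_a)/8$ for each coordinate $a$. Label the coordinate *up* if most of its coins show heads, and *down* otherwise. Output:

- $1$ if all three coordinates are up, and $-1$ if all three are down;
- $\phi(y_a-1-\varepsilon/2)$ if $a$ is the only coordinate that is up;
- $\phi(y_a+1+\varepsilon/2)$ if $a$ is the only coordinate that is down.

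These cases are exhaustive because there are only three groups. The expected output $R(y)$ is an odd rational function. Its numerator and denominator have degree $O(n)$, and its denominator is positive on $\mathbb R^3$.

Let $y\in A$ and $h=\max y$. Suppose first that $h\le4$, and fix a coordinate equal to $h$. Whenever it is up, the output is at least 1. By Hoeffding's inequality, it is down with probability at most $e^{-m/32}\le e^{-4n}$. So $R(y)\ge1-e^{-4n}-e^{-2n}\ge\frac12$.

If $h>4$, expanding the formula for $R$ over all coin outcomes gives
$$|R(y)|\le e^{2n}\prod_a\Big(\frac{|4+y_a|+|4-y_a|}{8}\Big)^m\le e^{2n}(h/4)^{3m}.$$

In both cases, $\sum_a(y_a/2)^{3m}\ge(h/2)^{3m}-2^{1-3m}$. Therefore $R(y)+\sum_a(y_a/2)^{3m}$ is positive on all of $A$. Clearing the denominator gives $D(3,1+\varepsilon)=O(n)$. □

### A.2 The upper bound for a fixed number of groups

Let $J$ be the least integer with $2^{J+1}\varepsilon\ge k^2$. With $u=t^2-1$, define
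$$E(t)=\prod_{j=0}^J\Big(\frac{2^j\varepsilon+u}{2^j\varepsilon-u}\Big)^{2k}.$$
Away from the poles, every factor lies in $[0,1]$ when $|t|\le1$ and is at least 1 when $|t|\ge1$. So $tE(t)\ge-1$ for $t\ge-1$.

Now let $t\ge1+\varepsilon$. Either $t\ge k$, or $u\in[2^j\varepsilon,2^{j+1}\varepsilon]$ for some $0\le j\le J$, in which case $E(t)\ge3^{2k}$. Either way, $tE(t)\ge k$.

Thus $\sum_ay_aE(y_a)$ is positive on $A$ away from the poles. The denominators are squares. Clearing them gives a nonzero polynomial of degree $O(k^2\log(k/\varepsilon))$, which is nonnegative on $A$ by continuity. □

### A.3 Averaging and many groups

Let $T_r$ be the Chebyshev polynomial of degree $r$. For odd $r$, it is at least $-1$ on $[-1,\infty)$ and increasing on $[1,\infty)$. So $\sum_aT_r(y_a)\ge0$ on $A$ whenever $T_r(\rho)\ge k-1$. Since $T_r(\rho)=\cosh(r\operatorname{arccosh}\rho)$, this gives the upper bounds in parts 1 and 4. Both lower bounds follow from the next claim.

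**Claim.** If $D(k,\rho)\le r$, then $k\le r^2(T_r(\rho)+1)$.

*Proof.* Let $P$ witness $D(k,\rho)\le r$. Average it over permutations of the coordinates and take its odd part. The result is still a witness. It is nonzero because on $A$ it is an average of nonnegative terms, one of which is $P$.

For a probability measure $\mu$ on $[-1,1]$, put $\Phi(\mu)=\int P\,d\mu^{\otimes k}$. Since $P$ is symmetric and nonzero, polarization shows that $\Phi$ is not identically zero. Scale $P$ so that $\max|\Phi|=1$. By compactness and oddness, some $\mu$ has $\Phi(\mu)=-1$.

Express evaluation at $\rho$ by Lagrange interpolation at the nodes $\cos(j\pi/r)$, $0\le j\le r$. The coefficients sum to 1 and alternate in sign, so their absolute values sum to $T_r(\rho)$. Separating them by sign gives probability measures $\nu,\nu'$ on $[-1,1]$ such that $\nu$ has the same moments up to degree $r$ as
$$(1-\eta)\nu'+\eta[\rho],\qquad\eta=\frac2{T_r(\rho)+1}.$$
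Here $[\rho]$ is the point mass at $\rho$.

Let $f(t)=\Phi((1-t)\mu+t\nu)$. Each monomial of $P$ involves at most $r$ variables, so $f$ is a polynomial of degree at most $r$. Also $|f|\le1$ on $[0,1]$. Markov's inequality gives $f'(0)\le2r^2$.

On the other hand, replace $\nu$ by its moment-equivalent mixture in the integral defining $f(t)$. A sample with some coordinate drawn from $[\rho]$ lies in the closure of $A$, where $P\ge0$. With probability $(1-t\eta)^k$ there is no such coordinate, and then the conditional mean of $P$ is a value of $\Phi$. Hence $f(t)\ge-(1-t\eta)^k$ on $[0,1]$, with equality at $t=0$. It follows that $k\eta\le f'(0)\le2r^2$. □
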